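# The Bayes-Optimal Frequency Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian treatments of the count-min sketch keep the data structure and improve the estimator. We determine what is possible when the data structure may change too. We construct a one-pass, $B$-bit sketch that is given neither the token distribution nor the stream length. For every token distribution, its error on a query drawn from the stream is at most that of the best offline structure with $(1-\epsilon)B$ bits, plus an explicit remainder. The offline structure may be tailored to the true token probabilities. We use this result to find the exact asymptotic Bayes risk of the best sketch with sublinear memory, under Pitman–Yor priors and under Dirichlet priors with concentration proportional to $B$. For Pitman–Yor discount $\sigma$, the risk is a constant times $B^{1-2/\sigma}$, and we identify the constant. Every sketch that attains this limit has a posterior of the same explicit form. Lastly, no sketch that ignores the order of the stream can beat order $B^{-1/\sigma}$. Count-min is therefore polynomially suboptimal under every estimator.

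## 1 Introduction

A frequency sketch summarizes a stream of tokens in little memory and then estimates how often a queried token has occurred. The standard example is the count-min sketch [7]. Cai, Mitzenmacher and Adams [5] proposed placing a Dirichlet process prior on the stream, drawing the query from the same source, and reporting a posterior over its count. Later work treated power-law priors [10], conditioned on a whole row of counters [2], and developed smoothed and likelihood-based estimators [3, 19]. A parallel literature measures error under the same query distribution and supplies the sketch with predictions of the frequent tokens [13, 1, 17].

These works analyze particular data structures, which leaves three questions. First, what is the smallest error that *any* structure with $B$ bits can achieve under a given prior? Second, can it be achieved in one pass, and must the prior be known? For the related problem of approximate membership, the offline optimum is known [6, 12], and structures built one insertion at a time need strictly more space at constant error rates [15]. Third, how far from optimal is count-min when it is decoded in the best possible way?

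Here we answer all three questions. Our main result, Theorem 1, gives one streaming sketch that competes with every offline structure on every i.i.d. source. Theorem 2 turns this into the exact Bayes risk under Pitman–Yor and Dirichlet priors. Asymptotically, streaming costs nothing and knowing the prior gains nothing.

The exponent $1-2/\sigma$ is easy to reach up to logarithmic factors, by keeping exact counts of the most frequent tokens and answering zero otherwise (compare [17]). What is new is the optimal trade-off itself, in bits and over all data structures, and its attainment in one pass without side information. To our knowledge this trade-off was not known even up to a constant factor.

Section 2 sets up the model. Section 3 gives the lower bound, the sketch, its Bayes risk, and the posterior of an optimal sketch. Section 4 shows that count-min and all other order-oblivious sketches fall short. The longer proofs are in the appendices.

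## 2 Sketches and Their Risk

Let $G$ be a continuous base measure on the token space $\mathcal V$, and let $p=(p_1\ge p_2\ge\cdots)$ be a probability vector. Draw labels $v_i$ i.i.d. from $G$, and draw $x_1,x_2,\dots$ i.i.d. from $H=\sum_ip_i\delta_{v_i}$. Write $\eta_i$ for the number of occurrences of $v_i$ among $x_1,\dots,x_M$. Dirichlet and Pitman–Yor processes arise by placing a prior on $p$.

An *offline sketch* with $B$ bits maps $x_1,\dots,x_M$ to a state $S$ taking at most $2^B$ values. It answers a query $x$ with an estimate $\hat\eta_x$ computed from $S$ and $x$. Both maps may depend on $p$ and $M$, and on shared randomness $\omega$ that is not charged to memory.

A *one-pass sketch* computes each state from the previous state, the new token, $\omega$ and fresh coins. Its memory is the number of bits kept between arrivals. As in [5], hash functions are truly random. Since $G$ is continuous, their values may be read from disjoint sets of digits of the label.

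The query is $x_{M+1}$, and the *risk* of a sketch $\mathcal A$ is

$$\mathcal R(\mathcal A;p,M)=\frac1M\sum_ip_i\,\mathbb E|\hat\eta_{v_i}-\eta_i| .$$

This is the i.i.d. form of the weighted error of [13]. Its average over a prior is the *Bayes risk*. Let $\mathrm{OPT}(p,M,B)$ be the infimum of the risk over offline sketches with $B$ bits.

Logarithms and divergences are in base 2, so Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}}$. We write $p_I=(p_i)_{i\in I}$, and $p^{\le t}$ for the entries of $p$ that are at most $t$.

## 3 An Optimal One-Pass Sketch

### 3.1 A Rate–Distortion Lower Bound

For a nonnegative summable sequence $a$, define

$$D(a,b)=\inf\Big\{\sum_ia_i\int|y-a_i|\,W_i(dy)\;:\;\sum_i\mathrm{KL}(W_i\|Q)\le b\Big\},$$

where $Q$ and the $W_i$ range over probability measures on $[0,\infty)$. Here $Q$ represents the law of the answer for an unrelated token, and $W_i$ the law of the answer for token $i$. This is a weighted, many-class analogue of the membership trade-off of Guo and Li [12]; see also Bloom maps [18].

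The function $D$ does not increase when $b$ grows or when entries of $a$ are deleted. It also satisfies $D(wa,b)=w^2D(a,b)$ and $D(a,b)\le\sum_ia_i^2$.

**Lemma 1.** *Let $Z=(S,\omega)$, where $S$ takes at most $2^B$ values and $\omega$ is independent of the labels. Then $\sum_i\mathsf I(v_i;Z)\le B$. For every function $y$ and index set $I$,*

$$\sum_{i\in I}p_i\,\mathbb E|y(Z,v_i)-p_i|\ge D(p_I,B).$$

*Proof.* The labels are independent, so $\sum_i\mathsf I(v_i;Z)\le\mathsf I((v_i)_i;S\mid\omega)\le B$. We may assume $y\ge0$. Let $W_i$ be the law of $y(Z,v_i)$, and let $Q$ be the law of $y(Z,v)$ for an independent $v\sim G$. Data processing gives $\mathrm{KL}(W_i\|Q)\le\mathsf I(v_i;Z)$. $\square$

Since $\mathbb E|\eta_i/M-p_i|\le\sqrt{p_i/M}$, we obtain the following bound.

**Proposition 1.** *For every index set $I$,*

$$\mathrm{OPT}(p,M,B)\ge D(p_I,B)-M^{-1/2}\sum_{i\in I}p_i^{3/2}.$$

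### 3.2 The Data Structure

The difficulty is to reach this bound in one pass, when we can store neither the tokens nor the table that we would like to compress. We use a small dictionary to remove the most frequent tokens. The other tokens go to a single count-min row that is far too wide to fit in memory. We fill this row one slice at a time, and compress each slice before starting the next.

Fix $\gamma,\epsilon\in(0,1)$ and an integer $L$ that is large in terms of them. Assume $B\ge L^{20}$.

**The dictionary.** Choose $g_0$ with $\epsilon^2B/2<2^{g_0}\le\epsilon^2B$. For $0\le g<g_0$, put

$$r_g=B/2^g,\qquad R_g=\lceil Br_g^{2+6/\gamma}\rceil .$$

Class $g$ has room for $2^g$ fingerprints, computed by its own hash function $h_g:\mathcal V\to[R_g]$. An arriving token $x$ is routed as follows.

1. It goes to the first class $g$ that holds $h_g(x)$.
2. If there is none, it goes to the first class that is not full, and its fingerprint is added there.
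3. If it matches no class and all classes are full, it is *residual*.

Each class stores the number $n_g$ of arrivals it has received. It also stores a uniform reservoir sample [20] of $\min(n_g,R_g)$ of these arrivals, as one count per fingerprint.

**The compressed row.** Residual tokens are counted by a single counter $M_*$ and hashed by $h:\mathcal V\to[J]$. The row consists of $\lceil B/L^9\rceil$ *blocks* of $n=L^{15}$ buckets, so $L^6B\le J\le2L^6B$. Divide the blocks as evenly as possible into $L^8$ *slices*. Let

$$\bar y=L/B,\qquad\mathcal Y=\{0,\tfrac1{LB},\tfrac2{LB},\dots,\bar y\}.$$

Let $\mu$ be the mixture of the product measures $Q^{\otimes n}$, with $Q$ uniform over the probability vectors on $\mathcal Y$. The codebook $\mathcal C\subset\mathcal Y^n$ is part of $\omega$. It consists of $2^\ell$ independent draws from $\mu$, where $\ell=\lfloor(1-\epsilon/2)L^9\rfloor$.

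Split the residual arrivals into windows of length $m=L^{10}B$. During window $k\le L^8$, keep counters only for the buckets of slice $k$. At the end of the window, let $\hat q(j)$ be the count in bucket $j$ divided by $m$. For each block $A$ in the slice, store the index of a codeword $(y_j)_{j\in A}$ that minimizes

$$\sum_{j\in A}f(\hat q(j),y_j),\qquad f(c,y)=c\,|\min(c,\bar y)-y| .$$

Then erase the counters. Buckets that have not yet been encoded have $y_j=0$.

**The query.** If $x$ matches a class, take the first such class $g$. Return $n_g$ times the fraction of its sample that has fingerprint $h_g(x)$. Otherwise return $M_*\,y_{h(x)}$.

### 3.3 Optimality for Every Distribution

Define the *resolution* $\tau=\tau_\gamma(p,B)$ as the solution of

$$\sum_i\min\{p_i/\tau,\,(p_i/\tau)^\gamma\}=B. \tag{1}$$

At most $B$ tokens have probability above $\tau$, and the others have total mass at most $B\tau$. Always $\tau\le1/B$. Under the priors of Section 3.4, the optimal risk has order $B\tau^2$.

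**Proposition 2.** *Let $\epsilon$ be small in terms of $\gamma$, let $L$ be large in terms of both, and let $C$ be large in terms of $L$. If $M\ge2$ and $B\ge C\log^2M$, the sketch never uses more than $B$ bits. For every $p$ and every $t\ge\max(\tau,L^{20}/M)$, its risk is at most*

$$D\big(p^{\le Lt},(1-\epsilon)B\big)+\epsilon Bt^2 .$$

The proof is in Appendices A and B. Combining the two propositions gives our main result.

**Theorem 1.** *For all $\gamma,\epsilon\in(0,1)$ there is a constant $C$ with the following property. For each $B$ there is a one-pass sketch $\mathcal A$, depending only on $\gamma,\epsilon,B$, such that for every $p$ and every $M\ge2$ with $B\ge C\log^2M$, the sketch uses at most $B$ bits and*

$$\mathcal R(\mathcal A;p,M)\le\mathrm{OPT}\big(p,M,(1-\epsilon)B\big)+\epsilon B\tau^2+\frac{CB}{M^2}.$$

*Proof.* Apply Proposition 2 with a sufficiently small accuracy $\epsilon'\le\epsilon/2$ and with $t=\max(\tau,L^{20}/M)$. Apply Proposition 1 with $I=\{i:p_i\le Lt\}$. Since $\sum_i\min(p_i/t,1)\le B$,

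$$M^{-1/2}\sum_{i\in I}p_i^{3/2}\le M^{-1/2}B(Lt)^{3/2}\le L^{-8}Bt^2\le\epsilon Bt^2/2 .$$

Finally, $t^2\le\tau^2+L^{40}/M^2$. $\square$

The inequality holds for each $p$, so it can be integrated against any prior, with the same sketch.

### 3.4 The Exact Bayes Risk

For a decreasing function $u$ on $(0,\infty)$, define the continuous version of $D$:

$$\mathcal D_\delta(u,b)=\inf\Big\{\int_\delta^\infty u(s)\int|y-u(s)|\,W_s(dy)\,ds\;:\;\int_\delta^\infty\mathrm{KL}(W_s\|Q)\,ds\le b\Big\}.$$

Write $\mathcal D=\mathcal D_0$ and $\kappa_\sigma=\mathcal D(s^{-1/\sigma},1)$. Rescaling $s$ shows that

$$\mathcal D(s^{-1/\sigma},b)=\kappa_\sigma b^{1-2/\sigma}.$$

Let $E_1(z)=\int_z^\infty w^{-1}e^{-w}\,dw$.

**Theorem 2.** *Let $B\to\infty$ with $\log^2M=o(B)$. Let $\mathcal R^*$ be the infimum of the Bayes risk over $B$-bit sketches, either offline or one-pass.*

*(a) Under a Pitman–Yor prior with fixed discount $\sigma\in(0,1)$ and concentration $\alpha>-\sigma$, if $B=o(M^\sigma)$, then*

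$$\mathcal R^*\sim\kappa_\sigma\,\frac{\Gamma\big(1+\frac{\alpha+2}\sigma\big)}{(\alpha+1)(\alpha+2)\,\Gamma\big(1+\frac\alpha\sigma\big)\,\Gamma(1-\sigma)^{2/\sigma}}\;B^{1-2/\sigma}.$$

*(b) Under a Dirichlet process prior with concentration $\alpha$, if $B/\alpha\to b\in(0,\infty)$ and $B=o(M)$, then*

$$\alpha\,\mathcal R^*\to\mathcal D(E_1^{-1},b).$$

*The constants are positive and finite. The sketch of Theorem 1, with any $\gamma<\sigma$ in case (a), is asymptotically within a factor $1+O(\epsilon)$ of $\mathcal R^*$.*

In both cases, the upper restriction on $B$ says exactly that the memory is sublinear in the number of distinct tokens. The proof is in Appendix C.

### 3.5 The Posterior of an Optimal Sketch

The aim of [5] was to quantify the uncertainty that a sketch leaves about a count. For an optimal sketch this has a simple answer. Write $y(Z,x)=\max(\hat\eta_x,0)/M$, and define

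$$\Lambda_Z(a)=\int2^{-\beta a|a-y(Z,v)|}\,G(dv).$$

This normalizer depends only on how the sketch answers fresh tokens.

**Theorem 3.** *Fix $p$ with $p_i\sim c\,i^{-1/\sigma}$, where $0<\sigma<1$. Let $B\to\infty$ with $B=o(M^\sigma)$, and put*

$$\theta=cB^{-1/\sigma},\qquad\beta=\frac{\sigma}{(2-\sigma)\kappa_\sigma\theta^2}.$$

*Consider any sequence of $B$-bit sketches with the optimal risk $(\kappa_\sigma+o(1))B\theta^2$. Fix $\delta>0$ and condition on the rank $i$ of the query exceeding $\delta B$. Then the posterior of $i$, given $Z$ and the query $x$, is within expected total variation $o(1)$ of*

$$\hat\pi(i)\propto\frac{p_i\,2^{-\beta p_i|p_i-y(Z,x)|}}{\Lambda_Z(p_i)},\qquad i>\delta B.$$

Thus, given $p$, the full memory state says essentially nothing about the query's frequency beyond the point estimate and $\Lambda_Z$. The formula has the Gibbs form of optimal test channels in rate–distortion theory [4]. The proof is in Appendix D.

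### 3.6 Discussion

**Origins of the construction.** Counting a stochastic stream in rounds goes back at least to Demaine et al. [9], and holding the first sampled tokens resembles sample-and-hold [11]. Random codebooks are classical [4], and mixture codebooks appear in [14]. Our contribution is to combine these so that neither the intermediate states nor the frequent tokens cost a constant fraction of the memory.

**Limitations.** The remainder in Theorem 1 is additive. It need not be small relative to $\mathrm{OPT}$ for nearly uniform distributions, or for a Dirichlet process with fixed concentration. For fixed $\epsilon$ and $\gamma$, the codebook has constant size and operations take time polynomial in $B$. The constants are very large, however, and we do not propose the construction for practical use.

## 4 Order-Oblivious Sketches

Call a one-pass sketch *order-oblivious* if, given $\omega$, the law of its final state is the same for every ordering of the input. This includes all linear sketches, and in particular count-min of any depth with any estimator. The sketch may know $M$, the prior and the current time.

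**Theorem 4.** *Under the prior of Theorem 2(a), let $B\to\infty$ with $B=o(M^\sigma)$. Every order-oblivious $B$-bit sketch has Bayes risk $\Omega(B^{-1/\sigma})$.*

*Proof.* The idea is that such a sketch cannot treat a frequent token better than a rare one, because a rare token can be made frequent after the stream has ended.

Draw $x\sim H$ and let $V=H(\{x\})$. By the stick-breaking representation [16], $H=V\delta_x+(1-V)H'$. Here $V\sim\mathrm{Beta}(1-\sigma,\alpha+\sigma)$, $x\sim G$ and $H'\sim\mathrm{PY}(\sigma,\alpha+\sigma)$ are independent. Let $e(w)$ be the expected error on query $x$, divided by $M$, when the stream is drawn from $w\delta_x+(1-w)H'$. The Bayes risk is $\rho=\mathbb E\,e(V)$, so

$$\int_{1/4}^{3/4}e(w)\,dw=O(\rho).$$

We build a new estimator. Add $U\sim\mathrm{Unif}[\frac14,\frac12]$ and $M'\sim\mathrm{Bin}(M,1-U)$ to the shared randomness. Run the sketch on $M'$ draws from $H$, and let $S$ be its state. Given a query $x$, continue from $S$ with $M-M'$ copies of $x$, obtain $\hat\eta_x$, and return

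$$y=\frac{\hat\eta_x-(M-M')}{M(1-U)}.$$

The tokens fed to the sketch are a reordering of $M$ independent draws from $w\delta_x+(1-w)H'$, where $w=U+(1-U)V$. Given $V\le\frac12$, the variable $w$ has density at most 8 and lies in $[\frac14,\frac34]$. Given $U$ and $V$, the count of $x$ among the first $M'$ draws is $\mathrm{Bin}(M,(1-U)V)$. Order-obliviousness therefore gives

$$\mathbb E\big[|y-V|\;\big|\;V\big]\le O(\rho)+\sqrt{2V/M}\qquad(V\le\tfrac12).$$

Put $t=B^{-1/\sigma}$. Since $\Pr(V\le t)=O(t^{1-\sigma})=O(Bt)$,

$$\mathbb E\big[|y-V|\,\mathbb 1\{V\le t\}\big]=O(Bt)\big(\rho+\sqrt{t/M}\big).$$

The state $S$ does not depend on the query. By Lemma 1, applied given $p$, the left side is at least $\mathbb E\,D(p^{\le t},B)$. Almost surely $p_i\sim c\,i^{-1/\sigma}$ for some $c>0$ (Appendix C). Lemma C.1(a, c) then gives $\liminf D(p^{\le t},B)/(Bt^2)>0$ almost surely. By Fatou's lemma, the left side is $\Omega(Bt^2)$. Hence $\rho+\sqrt{t/M}=\Omega(t)$, and the claim follows because $Mt\to\infty$. $\square$

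The exponent $-1/\sigma$ is the one that count-min achieves, in terms of its width, on Zipf counts [8]. For $\sigma=1/2$, the optimal risk is of order $B^{-3}$, while no order-oblivious sketch beats $B^{-2}$. Separations between random and arbitrary order are also known for frequency moments [21].

## 5 Conclusions and Future Work

Under the standard nonparametric priors, and with sublinear memory, the best frequency sketch is described by a rate–distortion function. One prior-free streaming algorithm approaches this limit, and attaining it forces an explicit posterior. Under power laws, the limit is out of reach for any sketch that ignores the order of arrivals.

Several problems remain. We do not know the one-pass optimum when $B$ is proportional to the number of distinct tokens, where [15] suggests a gap from the offline optimum. It would also be useful to evaluate $\kappa_\sigma$ numerically and to replace the random codebook with a practical code.

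---

# Supplementary Material

## A The compressed row

We identify a token with its index, writing $h(i)$ for $h(v_i)$.

**Lemma A.1.** *Let $L$ be large in terms of $\epsilon$. Feed the row $L^{18}B$ independent draws from any probability vector $q$. Then*

$$\mathbb E\sum_iq_i|y_{h(i)}-q_i|\le D\big(q,(1-\epsilon)B\big)+\sum_{q_i>\bar y}q_i^2+O\Big(\frac1{LB}\Big),$$

*with an absolute implied constant.*

*Proof.* Write $D=D(q,(1-\epsilon)B)$ and $\bar q_i=\min(q_i,\bar y)$. For a block $A$, put

$$\Delta_A(y)=\sum_{i:h(i)\in A}q_i|\bar q_i-y_{h(i)}| .$$

The loss equals $\sum_A\Delta_A(y)+\sum_iq_i(q_i-\bar y)^+$. It therefore suffices to show that $\mathbb E\sum_A\Delta_A(y)\le D+O(1/(LB))$.

*Step 1: the counters select a nearly best codeword.* Let $q(j)$ be the mass of bucket $j$. For every $z\in[0,\bar y]$,

$$\Big|\sum_{h(i)=j}q_i|\bar q_i-z|-f(q(j),z)\Big|\le\sum_{h(i)=j}q_i\big(q(j)-q_i\big).$$

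The right sides, summed over $j$, have expectation at most $1/J$. Moreover, $f$ is $2\bar y$-Lipschitz in its first argument, and

$$\sum_j\mathbb E|\hat q(j)-q(j)|\le\sqrt{J/m}\le2L^{-2}.$$

Both bounds are uniform over codewords. The stored codewords thus satisfy

$$\mathbb E\sum_A\Delta_A(y)\le\mathbb E\sum_A\min_{\mathcal C}\Delta_A+O(1/(LB)).$$

*Step 2: a planted row.* Choose $Q$ and $(W_i)$ that are feasible for $D$ and attain it to within $1/(LB)$. Clip their outputs at $\bar y$ and round them to $\mathcal Y$. This does not increase the divergences, and it gives

$$\sum_iq_i\int|z-\bar q_i|\,W_i(dz)\le D+\frac2{LB}.$$

Let $Q'=(1-L^{-5})Q+L^{-5}\,\mathrm{Unif}(\mathcal Y)$. Call $i$ *large* if $q_i\ge1/(L^4B)$. There are at most $L^4B$ large tokens.

Given $h$, draw independent values $Y_j$ as follows. If bucket $j$ contains a large token, let $Y_j\sim W_i$ for the least such $i$. Otherwise let $Y_j\sim Q'$.

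A given token shares its bucket with another large token with probability at most $L^{-2}$. By Pinsker and Cauchy–Schwarz,

$$\sum_{i\text{ not large}}q_i\,\mathrm{TV}(W_i,Q')\le\Big(B\sum_{i\text{ not large}}q_i^2\Big)^{1/2}+L^{-5}\le2L^{-2}.$$

Since $|z-\bar q_i|\le\bar y$ on $\mathcal Y$, it follows that

$$\mathbb E\sum_A\Delta_A(Y)\le D+O(1/(LB)). \tag{2}$$

*Step 3: the planted blocks are not too unlikely.* Given $h$, let $\iota_A$ be the log-likelihood ratio of the law of $(Y_j)_{j\in A}$ against $Q'^{\otimes n}$, evaluated at $Y$. It is a sum of independent terms, one for each bucket containing a large token.

Each term is at most $\lambda=\log(L^5|\mathcal Y|)=O(\log L)$. Each has second moment at most $\lambda^2+2$, because $z\log^2z\le2$ on $(0,1]$. Also,

$$\mathrm{KL}(W_i\|Q')\le\min\{\lambda,\ \mathrm{KL}(W_i\|Q)+2L^{-5}\}.$$

Let $k_A$ be the sum of $\mathrm{KL}(W_i\|Q')$ over the large tokens in $A$. Then $\mathbb E[\iota_A\mid h]\le k_A$.

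Fix a token $i_0$ and condition on $h(i_0)\in A$. Every other token falls in $A$ independently, with probability at most $L^9/B$. Hence

$$\mathbb E\,k_A\le\lambda+(1-\epsilon+2/L)L^9,\qquad\operatorname{Var}k_A+\mathbb E\operatorname{Var}(\iota_A\mid h)=O(\lambda^2L^{13}).$$

Put $\ell'=(1-3\epsilon/4)L^9$. Chebyshev's inequality gives

$$\Pr\big(\iota_A>\ell'\;\big|\;h(i_0)\in A\big)=O\Big(\frac{\lambda^2}{\epsilon^2L^5}\Big)\le L^{-2}. \tag{3}$$

*Step 4: the codebook covers the planted blocks.* The measure $\mu$ gives equal mass to each of at most $(n+1)^{|\mathcal Y|}$ empirical distributions, and it is uniform on the sequences having a given one. Thus $\mu\ge(n+1)^{-|\mathcal Y|}Q'^{\otimes n}$ pointwise. For large $L$,

$$\Phi:=2^{\ell-\ell'}(n+1)^{-|\mathcal Y|}\ge L .$$

Fix $h$ and $z\ge0$, and let $a=\Pr(\Delta_A(Y)\le z,\ \iota_A\le\ell'\mid h)$. A change of measure gives $2^\ell\mu(\Delta_A\le z)\ge a\Phi$. Therefore

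$$\Pr\big(\min_{\mathcal C}\Delta_A>z\;\big|\;h\big)\le e^{-a\Phi}\le1-a+e^{-\Phi},$$

where the last step uses convexity in $a$. Let $q(A)$ be the mass of the block. Integrating over $0\le z\le\bar y\,q(A)$ yields

$$\mathbb E\big[\min_{\mathcal C}\Delta_A\;\big|\;h\big]\le\mathbb E[\Delta_A(Y)\mid h]+\bar y\,q(A)\big(\Pr(\iota_A>\ell'\mid h)+e^{-L}\big).$$

Sum over $A$ and average over $h$. Writing $q(A)=\sum_iq_i\mathbb 1\{h(i)\in A\}$ and applying (3), the last terms contribute $O(\bar y/L^2)=O(1/(LB))$. Together with (2) and Step 1, this proves the lemma. $\square$

## B Proof of Proposition 2

Put $u_i=p_i/t$. Since $t\ge\tau$, we have $\sum_i\min(u_i,u_i^\gamma)\le B$. In this appendix, implied constants depend only on $\gamma$. We first show that the earliest distinct tokens absorb the large probabilities.

**Lemma B.1.** *Let $1\le j\le B$ and $r=B/j$. Let $U$ be the set of all tokens other than the first $j-1$ distinct ones to appear. For $1\le k\le3$,*

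$$\mathbb E\sum_{i\in U}u_i^k=O(Br^{3/\gamma}),\qquad\mathbb E\Big(\sum_{i\in U}u_i\Big)^2=O(B^2r^{3/\gamma}).$$

*Proof.* The order of first appearance has the law of the order of independent exponential variables $\xi_i$ with rates $u_i$. Let $z=(8r)^{-1/\gamma}$ and $X=\#\{i:\xi_i\le z\}$. Then

$$\mathbb EX\le\sum_i\min(1,zu_i)\le z^\gamma B=j/8,$$

so $\Pr(X\ge j)\le(\mathbb EX)^j/j!\le2^{-j}$.

On the event $X<j$ we have $U\subseteq\{i:\xi_i>z\}$. Since $u^ke^{-zu}=O(z^{-k}\min(u,1))$,

$$\mathbb E\sum_iu_i^k\mathbb 1\{\xi_i>z\}=O(Bz^{-k}).$$

The cases $k=1,2$ and independence also give $\mathbb E(\sum_iu_i\mathbb 1\{\xi_i>z\})^2=O(B^2z^{-2})$.

On the event $X\ge j$, use $\sum_iu_i\le B+B^{1/\gamma}$. This event contributes at most $8B^{3/\gamma}2^{-j}=8r^{3/\gamma}j^{3/\gamma}2^{-j}=O(r^{3/\gamma})$ to either expectation. $\square$

**Memory.** The fingerprints and sample counts of class $g$ take

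$$O\Big(\log\binom{R_g+2^g}{2^g}\Big)=O(2^g\log r_g)$$

bits. Summed over classes, this is $O(\epsilon^2\log(1/\epsilon)B)$. At most $1+\log M$ classes are nonempty, so the counters $n_g$ and $M_*$ take $O(\log^2M)$ bits.

A slice has at most $3B/L^2$ buckets, whose counts sum to at most $m$. The active counters therefore take $O(BL^{-2}\log L)$ bits. The codeword indices take at most $(1-\epsilon/2)(B+L^9)$ bits. Under the hypotheses of the proposition, the total is at most $B$.

**Error in the dictionary.** A class receives tokens only after all earlier classes are full, and a full class never changes its fingerprints. Thus all occurrences of a token are routed to the same place. A query that matches no class before the dictionary is full has count zero and receives the answer zero.

Let $V_g$ be the set of tokens that match none of the classes $0,\dots,g-1$ once these are full. Set $V_g=\emptyset$ if they never fill. These classes have $2^g-1$ slots, so $V_g$ excludes the first $2^g-1$ distinct tokens. Lemma B.1 therefore applies to

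$$w_g=\sum_{i\in V_g}p_i,\qquad s_g=\sum_{i\in V_g}p_i^2,$$

with $r=r_g$.

Condition on $h_0,\dots,h_{g-1}$ and on the token indices seen until those classes fill. The hash $h_g$ and the remaining indices are still independent, and $\mathbb E\,\eta_i\le Mp_i$ for $i\in V_g$. Fingerprint collisions in class $g$ thus contribute at most $w_g^2/R_g$ to the risk.

Let $P_j$ be the mass of the tokens in $V_g$ with fingerprint $j$, and let $n_{g,j}$ be the number of arrivals in class $g$ with that fingerprint. The reservoir estimates $n_{g,j}$ with mean absolute error at most $\sqrt{n_{g,j}n_g/R_g}$. By Cauchy–Schwarz, sampling contributes at most

$$\mathbb E\Big[\frac{n_g}M\Big(\frac{\sum_jP_j^2}{R_g}\Big)^{1/2}\Big]\le w_g\Big(\frac{s_g+w_g^2/R_g}{R_g}\Big)^{1/2}.$$

Here we used $n_g\le\sum_{i\in V_g}\eta_i$ and $\mathbb E\sum_jP_j^2\le s_g+w_g^2/R_g$. Removing the conditioning and applying Lemma B.1, class $g$ contributes at most

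$$\frac{2\,\mathbb Ew_g^2}{R_g}+\Big(\frac{\mathbb Ew_g^2\;\mathbb Es_g}{R_g}\Big)^{1/2}=O(Bt^2/r_g).$$

The sum over $g<g_0$ is $O(\epsilon^2Bt^2)$.

**Error on residual tokens.** Let $I=V_{g_0}$ and $w=w_{g_0}$. By Lemma B.1, there is a constant $K=K(\gamma,\epsilon)\ge1$, independent of $L$, such that

$$\mathbb E\sum_{i\in I}p_i^k\le KBt^k\quad(1\le k\le3),\qquad\mathbb Ew^2\le KB^2t^2. \tag{4}$$

Condition on the history until the dictionary fills, and assume $w>0$. The residual arrivals are i.i.d. from $q=p_I/w$. Their number $M_*$ is independent of their values and has mean at most $Mw$. For $i\in I$,

$$|\hat\eta_{v_i}-\eta_i|\le M_*|y_{h(i)}-q_i|+|M_*q_i-\eta_i| .$$

The second term contributes at most $M^{-1/2}\sum_{i\in I}p_i^{3/2}$ to the risk.

For the first term, use Lemma A.1 when $M_*\ge L^{18}B$. Otherwise use the deterministic bound

$$\sum_iq_i|y_{h(i)}-q_i|\le\bar y+\sum_{q_i>\bar y}q_i^2 .$$

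The conditional risk from residual tokens is then at most

$$D\big(p_I,(1-\epsilon)B\big)+w^2\sum_{q_i>\bar y}q_i^2+O\Big(\frac{w^2}{LB}\Big)+\frac{wL^{19}}M+\frac{\sum_{i\in I}p_i^{3/2}}{\sqrt M}.$$

At most $B/L$ entries of $q$ exceed $\bar y$. By Hölder's inequality, the second term is therefore at most $(B/L)^{1/3}(\sum_{i\in I}p_i^3)^{2/3}$. Using (4) and $Mt\ge L^{20}$, the last four terms have total expectation $O(KL^{-1/3}Bt^2)$.

It remains to remove the dependence on $I$. Take a feasible solution for $p^{\le Lt}$, clip its outputs at $Lt$, and set $W_i=Q$ for every token of $I$ with $p_i>Lt$. This shows that

$$D(p_I,b)\le D(p^{\le Lt},b)+\sum_{i\in I,\ p_i>Lt}p_i^2 .$$

By (4) with $k=3$, the last sum has expectation at most $KBt^2/L$. The total risk is thus at most

$$D\big(p^{\le Lt},(1-\epsilon)B\big)+O\big(\epsilon^2+KL^{-1/3}\big)Bt^2 .$$

Taking $\epsilon$ small and then $L$ large completes the proof. $\square$

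## C Proof of Theorem 2

Throughout, $u$ is positive, continuous and strictly decreasing, with

$$u(0+)=\infty,\qquad\int_1^\infty u<\infty,\qquad\int_0^1\log(1+u)<\infty .$$

A sequence of vectors $p$, indexed by $B$, *has profile $u$ at scale $\theta$* if $u_B(s)=p_{\lceil sB\rceil}/\theta$ converges to $u(s)$ pointwise and in $L^1(\delta,\infty)$ for every $\delta>0$.

**Lemma C.1.**

*(a) If $p$ has profile $u$ at scale $\theta$, then for each $\delta>0$, uniformly in $b$,*

$$\mathcal D_{2\delta}(u,b)-o(1)\le\frac{D\big((p_i)_{i>\delta B},\,bB\big)}{B\theta^2}\le\mathcal D_{\delta/2}(u,b)+o(1).$$

*(b) There are numbers $e_\delta\to0$, independent of $b$, such that $\mathcal D(u,b+e_\delta)\le\mathcal D_\delta(u,b)+e_\delta$. On $b>0$, the function $\mathcal D(u,b)$ is finite and convex, and $\mathcal D_\delta(u,b)\uparrow\mathcal D(u,b)$ as $\delta\downarrow0$.*

*(c) $\mathcal D_\delta(u,b)>0$ for all $\delta$ and $b$.*

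*Proof.* (a) Average $W_s$ over each interval on which $u_B$ is constant. By convexity of KL,

$$D\big((p_i)_{i>k},bB\big)=B\theta^2\,\mathcal D_{k/B}(u_B,b).$$

If two profiles are bounded by $z$ on $(\delta,\infty)$, outputs may be clipped to $[0,z]$. The map $a\mapsto a|y-a|$ is then $2z$-Lipschitz. So the two values of $\mathcal D_\delta$ differ by at most $2z$ times the $L^1(\delta,\infty)$ distance between the profiles. The claim follows from monotonicity in $\delta$.

(b) Take $(Q,W)$ feasible for $\mathcal D_\delta(u,b)$, with $\delta<1$. Let $Q_*$ have density $2(1+y)^{-3}$, which has mean 1. Replace $Q$ by $(1-\delta)Q+\delta Q_*$, and define the channels as follows.

- For $s>1$, use $(1-\delta)W_s+\delta Q_*$. The rate does not increase, and the distortion increases by at most $\delta\int_1^\infty u(1+u)$.
- For $\delta<s\le1$, keep $W_s$. The rate increases by at most $-\log(1-\delta)$.
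- For $s\le\delta$, use the uniform law on $[u(s),\,u(s)+1/(1+u(s))]$. This adds at most $\delta$ to the distortion and $O\big(\int_0^\delta\log((2+u)/\delta)\big)$ to the rate.

All these increments vanish with $\delta$, which proves the inequality. Finiteness follows because $\mathcal D_\delta(u,0)\le\int_\delta^\infty u^2$. Convexity follows from the joint convexity of KL. Convexity gives continuity on $b>0$, and hence the stated limit.

(c) Put $T=\delta+100b+1$. Each of $[T,2T]$ and $[3T,4T]$ contains a set of measure $T/2$ on which $\mathrm{KL}(W_s\|Q)\le1/25$. For $s$ in the first set and $s'$ in the second, $\mathrm{TV}(W_s,W_{s'})\le2/5$. Hence

$$\int|y-u(s)|\,dW_s+\int|y-u(s')|\,dW_{s'}\ge\tfrac35\big(u(2T)-u(3T)\big).$$

Averaging over $s$ and $s'$ bounds the distortion below by a positive number that does not depend on $(Q,W)$. $\square$

**Lemma C.2.** *Suppose $p$ has profile $u$ at scale $\theta$, that $\tau\le C_0\theta$, that $M\theta\to\infty$, and that $\log^2M=o(B)$. Then*

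$$\liminf\frac{\mathrm{OPT}(p,M,B)}{B\theta^2}\ge\mathcal D(u,1),$$

*and the sketch of Proposition 2 satisfies*

$$\limsup\frac{\mathcal R(\mathcal A;p,M)}{B\theta^2}\le\mathcal D(u,1-\epsilon)+\epsilon C_0^2 .$$

*Proof.* For the lower bound, apply Proposition 1 with $I=\{i>\delta B\}$. Its sampling term is $O(B\theta^{3/2}M^{-1/2})=o(B\theta^2)$. Apply Lemma C.1(a, b) and let $\delta\to0$.

For the upper bound, apply Proposition 2 with $t=C_0\theta$. Choose $\delta$ with $u(\delta)>LC_0$. For large $B$, every token with $p_i\le Lt$ has $i>\delta B$. Lemma C.1(a) and $\mathcal D_{\delta/2}\le\mathcal D$ finish the proof. $\square$

Proposition 2 also gives, for every $p$,

$$\mathcal R(\mathcal A;p,M)\le(L^2+1)\,B\max(\tau,L^{20}/M)^2, \tag{5}$$

because $\sum_{p_i\le Lt}p_i^2\le L^2Bt^2$. We use (5) to pass from almost sure limits to Bayes risks. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process.

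**Pitman–Yor priors.** Put $T=\sum_i\Gamma_i^{-1/\sigma}$. The ranked weights of $\mathrm{PY}(\sigma,\alpha)$ have the law of $p_i=\Gamma_i^{-1/\sigma}/T$ under the tilt $T^{-\alpha}/\mathbb E\,T^{-\alpha}$ [16]. Before tilting, $T$ is positive stable, with

$$\mathbb E\,T^{-a}=\Gamma(1-\sigma)^{-a/\sigma}\,\frac{\Gamma(1+a/\sigma)}{\Gamma(1+a)}\qquad(a>-\sigma). \tag{6}$$

Almost surely $p_i\sim c\,i^{-1/\sigma}$ with $c=1/T$. So $p$ has profile $s^{-1/\sigma}$ at scale $\theta=cB^{-1/\sigma}$.

Let $c_*=\sup_ii^{1/\sigma}p_i$. For $\gamma<\sigma$, comparing (1) with an integral gives $\tau=O(c_*B^{-1/\sigma})$. For any $i_0$,

$$c_*\le i_0^{1/\sigma}+T^{-1}\sup_{i>i_0}(i/\Gamma_i)^{1/\sigma}.$$

Before tilting, $i/\Gamma_i$ is a reverse submartingale for $i\ge2$. Taking $i_0>4/\sigma$, Doob's inequality shows that the supremum above has a finite fourth moment. Cauchy–Schwarz and (6) then give $\mathbb E\,c_*^2<\infty$ under the prior.

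Lemma C.2 applies almost surely, with $C_0=O(c_*/c)$. By (5), the normalized risk $B^{2/\sigma-1}\mathcal R(\mathcal A;p,M)$ is dominated by a multiple of $1+c_*^2$. Fatou's lemma, used in both directions, gives

$$\kappa_\sigma\,\mathbb Ec^2\le\liminf B^{2/\sigma-1}\mathcal R^*\le\limsup B^{2/\sigma-1}\,\mathbb E\,\mathcal R(\mathcal A;p,M)\le\kappa_\sigma\,\mathbb Ec^2+O(\epsilon).$$

Let $\epsilon\to0$. Finally, $\mathbb Ec^2$ is the ratio of the untilted moments $\mathbb E\,T^{-\alpha-2}$ and $\mathbb E\,T^{-\alpha}$. By (6), this is the factor in part (a).

**Dirichlet priors.** The ranked weights are proportional to $E_1^{-1}(\Gamma_i/\alpha)$ [22]. Use the same $\Gamma_i$ for all $B$. Almost surely $\Gamma_i/i\to1$ and $\inf_i\Gamma_i/i>0$. Dominated convergence therefore gives

$$E_1^{-1}(\Gamma_{\lceil sB\rceil}/\alpha)\to u(s):=E_1^{-1}(bs)$$

pointwise and in $L^1(0,\infty)$. Since $\int_0^\infty E_1^{-1}=1$, the normalizing sum is asymptotic to $\alpha$. Thus $p$ has profile $u$ at scale $\theta=1/\alpha$.

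The deterministic bound $\tau\le1/B$ supplies both a constant $C_0$ and the domination in (5). Lemma C.2 and Fatou's lemma give

$$\alpha\,\mathcal R^*\to b\,\mathcal D(u,1)=\mathcal D(E_1^{-1},b).$$

In both cases, Lemma C.1(b, c) shows that the limit is finite and positive. $\square$

## D Proof of Theorem 3

Let $P_i$ be the law of $(Z,v_i)$, and define

$$\hat P_i(dz,dv)=\Pr(Z\in dz)\,G(dv)\,\frac{2^{-\beta p_i|p_i-y(z,v)|}}{\Lambda_z(p_i)} .$$

Then

$$\mathrm{KL}(P_i\|\hat P_i)=\mathsf I(v_i;Z)+\beta p_i\,\mathbb E|y(Z,v_i)-p_i|+\mathbb E\log\Lambda_Z(p_i).$$

Fix $z$. Let $Q_z$ be the law of $y(z,v)$ for $v\sim G$, and let $W_i$ be its tilt by $2^{-\beta p_i|p_i-y|}$. We have

$$-\log\Lambda_z(p_i)=\mathrm{KL}(W_i\|Q_z)+\beta p_i\int|y-p_i|\,dW_i .$$

Summing over an index set $I$ and using Lemma 1 gives

$$\sum_{i\in I}\mathrm{KL}(P_i\|\hat P_i)\le B+\beta\sum_{i\in I}p_i\,\mathbb E|y(Z,v_i)-p_i|-\inf_{b\ge0}\big\{b+\beta D(p_I,b)\big\}. \tag{7}$$

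Take $I=\{i>\delta'B\}$ with $\delta'<\delta$, and put $\beta_0=\beta\theta^2$. The sampling error on $I$ is $o(B\theta^2)$, so the middle term of (7) is at most $(\beta_0\kappa_\sigma+o(1))B$. Lemma C.1(a, b) shows that the infimum in (7), divided by $B$, has limit inferior at least

$$\inf_{b>0}\big\{b+\beta_0\kappa_\sigma b^{1-2/\sigma}\big\}-(1+\beta_0)e_{2\delta'} .$$

Our choice of $\beta$ places the minimum at $b=1$. Letting $\delta'\to0$, we conclude that

$$\sum_{i>\delta B}\mathrm{KL}(P_i\|\hat P_i)=o(B).$$

Let $w_i=p_i/\sum_{k>\delta B}p_k$ for $i>\delta B$, so that $\sum_iw_i^2=O(1/B)$. The conditional joint law of the rank, $Z$ and the query is $w_iP_i$. Under the alternative joint law $w_i\hat P_i$, the posterior of the rank is $\hat\pi$. The total variation between these two joint laws is at most

$$\sum_iw_i\sqrt{\mathrm{KL}(P_i\|\hat P_i)}\le\Big(\sum_iw_i^2\Big)^{1/2}\Big(\sum_{i>\delta B}\mathrm{KL}(P_i\|\hat P_i)\Big)^{1/2}=o(1).$$

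The expected total variation between their posteriors is at most twice this quantity. $\square$
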